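# Relevance and Diversity in Online Matching Markets without Attenuation: A Random-Slot Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Xu (JAIR 2025) study online matching markets with known i.i.d. arrivals, integer offline capacities, assignments of at most $\Delta$ edges, and two nonnegative linear objectives. Their main theorem gives simultaneous competitive ratios $\frac{1-e^{-\Delta}}{\Delta}\cdot(\alpha,\beta)$ for all $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Their algorithm computes attenuation factors by simulating its own past, and an induction over time shows that these factors are valid. We obtain the same guarantee without attenuation, simulation, or induction. Each capacity is divided into unit slots, and a sampled assignment claims slots at random, whether or not they are still free. Claims in different rounds are then independent, so the guarantee follows from a union bound in one round. It holds for every horizon and all capacities. We also give an induction-free proof for the original algorithm when the horizon exceeds $\Delta$ and, as in the original analysis, its safety probabilities are exact.

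## 1 Introduction

A recommendation or crowdsourcing platform must offer each arriving user a small set of items before it knows who will come next. Items have limited capacity, and the platform usually wants its offers to be both relevant and diverse. Xu and Xu [7] model such online matching markets as a bi-objective maximization problem. They give an algorithm based on linear programming (LP) whose two parameters trade one objective against the other.

The main obstacle in the analysis is that an item's availability depends on all earlier decisions. They control this dependence by *time-adaptive attenuation*, which forces the selection probabilities to follow a prescribed decreasing schedule. In this paper, we remove the dependence instead. Their schedule then appears as the probability that several independent trials all succeed.

### 1.1 Main Model

We use the model of [7]. A bipartite graph $G=(I,J,E)$ joins offline agents $I$ to online types $J$. Offline agent $i$ may be matched at most $c_i\in\mathbb Z^+$ times. Type $j$ has a family $\mathcal S_j$ of feasible *assignments*, each a set of edges at $j$. An assignment records its type, so these families are disjoint. Let $\mathcal S=\bigcup_j\mathcal S_j$, let $I(S)$ be the set of offline agents in $S$, and let $\mathcal S_i=\{S: i\in I(S)\}$. Put $\Delta=\max_{S\in\mathcal S}|S|\ge1$, and write $[n]=\{1,\dots,n\}$.

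**Arrivals of Online Agents.** There are $T$ rounds. Independently in each round, one agent arrives, and its type is $j$ with known probability $r_j/T>0$. The policy must at once reject the agent or select one $S\in\mathcal S_j$. Selecting $S$ uses one unit of capacity of each $i\in I(S)$.

**Bi-Objective Maximization.** Each selection of $S$ earns utilities $\mathbf w(S)\ge0$ and $\mathbf d(S)\ge0$. The objectives **Max-W** and **Max-D** are the two expected totals. The proof in [7] also uses nonnegativity.

### 1.2 Main Contributions

Throughout, fix $\alpha,\beta\ge0$ with $\alpha+\beta\le1$, and put
$$\rho:=\frac{1-e^{-\Delta}}{\Delta}.$$
Our main result is a simpler proof of the guarantee in [7, Theorem 1], by way of a simpler algorithm.

**Theorem 1.** [Section 3.1] *For every horizon $T\ge1$ and all capacities, $\mathrm{SLOT}(\alpha,\beta)$ achieves competitive ratios at least $\rho\alpha$ on Max-W and $\rho\beta$ on Max-D simultaneously. The ratios hold even against the optimal values of the benchmark LPs.*

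The statement in [7] names a particular algorithm, $\mathrm{ATT}(\alpha,\beta)$. We prove that literal statement as well.

**Theorem 2.** [Section 4] *Suppose $T>\Delta$ and the safety probabilities used by $\mathrm{ATT}(\alpha,\beta)$ are exact. Then the algorithm is well defined and achieves the same ratios.*

Both assumptions are present in [7], whose analysis takes $T\to\infty$ and treats the simulated probabilities as exact. The impossibility result [7, Theorem 2] is a separate statement, which we neither use nor reprove.

**What Becomes Simpler.** The proof in [7] defines safety probabilities recursively and bounds them by induction. Each inductive step computes the expected accumulated loads, then applies Markov's inequality and a union bound. The proof of Theorem 1 keeps only the union bound and applies it to a single round. Nothing is lost by changing the algorithm: for $T>\Delta$ and the same LP solutions, SLOT selects every assignment in every round with at least the probability that ATT does (compare (4) and (7)).

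For Theorem 2 the saving is smaller. The induction disappears, but the remaining estimate is the first-moment bound of [7] in another form.

### 1.3 Related Work

Online matching goes back to Karp, Vazirani, and Vazirani [4], and simulation-based attenuation appears in, e.g., [1, 3]. The benchmark LPs and the idea of mixing their two solutions are taken from [7].

Three earlier works are closest to our argument. Xu [8] obtains the ratio $\rho$ for a single objective, in a model with random resource consumption, both by attenuation and by plain LP sampling. His analysis of plain sampling uses two extremal lemmas, which identify the worst correlation among resources and show that unit budgets are the worst budgets. Marinkovic, Soto, and Verdugo [6] obtain $\rho$ for i.i.d. bundle auctions with unit supplies, by bounding the probability that each earlier round blocks the current one. For ordinary weighted matching, a non-adaptive algorithm with ratio $1-1/e$ is given in [2]. Finally, splitting capacities into unit copies is a standard device. Ma, MacRury, and Zhang [5] use it in a formal reduction that duplicates both items and products.

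We claim neither the independence calculation nor the splitting as new, and for unit capacities our argument is essentially that of [6]. Our contribution is to combine them through a fresh random draw in each round. This handles all capacities directly, with no extremal lemma and no enlarged instance.

**Table 1. Glossary of Notation**

| Symbol | Meaning |
|---|---|
| $c_i$, $r_j$ | Capacity of $i$; expected number of arrivals of $j$ |
| $\mathcal S_i$, $\mathcal S_j$ | Assignments using $i$; assignments available to $j$ |
| $I(S)$ | Offline agents in $S$, at most $\Delta$ in number |
| $z_S$ | Mixture of the two optimal LP solutions |
| $p_t$ | $(1-\Delta/T)^{t-1}$, used when $T>\Delta$ |

## 2 Preliminaries and Main Techniques

**Competitive Ratio.** Let OPT-W and OPT-D be the expected values of the best allocations under $\mathbf w$ and under $\mathbf d$, each chosen with the whole arrival sequence known. A policy has competitive ratio $\tau$ on Max-W if it earns at least $\tau\cdot\text{OPT-W}$ in expectation on every instance, and likewise for Max-D.

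**Random Slots.** With unit capacities, an assignment is available whenever no earlier round has requested any of its agents. The probability of this event factors over the rounds. With larger capacities, the event is too unlikely to be useful.

**Example 1.** Take one offline agent of capacity $c\le T$, requested with probability $c/T$ in each round. It receives no request before round $t$ with probability $(1-c/T)^{t-1}$, which decays much too quickly when $c$ is large. Now send each request to one of $c$ slots, chosen uniformly. A given slot receives no request before round $t$ with probability $(1-1/T)^{t-1}$, whatever the value of $c$. ∎

Our algorithm therefore tests randomly chosen slots rather than agents. It draws from *all* slots of an agent, and it records a claim even when the assignment is rejected. These two conventions make the claims of each round independent of the past.

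## 3 Main Algorithm

Let LP-W and LP-D be the maxima of $\sum_S\mathbf w(S)x_S$ and $\sum_S\mathbf d(S)x_S$, respectively, over vectors $x\ge0$ satisfying
$$\sum_{S\in\mathcal S_j}x_S\le r_j\qquad\forall j\in J,\tag{1}$$
$$\sum_{S\in\mathcal S_i}x_S\le c_i\qquad\forall i\in I.\tag{2}$$

**Lemma 1.** $\text{LP-W}\ge\text{OPT-W}$ *and* $\text{LP-D}\ge\text{OPT-D}$.

*Proof.* Let $x_S$ be the expected number of selections of $S$ in the optimal allocation for either objective. That allocation serves type $j$ at most once per arrival and uses $i$ at most $c_i$ times. Taking expectations gives (1) and (2), and the LP objective at $x$ is the allocation's expected utility. □

Let $x^*$ and $y^*$ attain LP-W and LP-D, and set $z=\alpha x^*+\beta y^*$. Since $\alpha+\beta\le1$, the vector $z$ satisfies (1) and (2). Since utilities are nonnegative,
$$\sum_S\mathbf w(S)z_S\ge\alpha\cdot\text{LP-W},\qquad\sum_S\mathbf d(S)z_S\ge\beta\cdot\text{LP-D}.\tag{3}$$

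### 3.1 An Algorithm with Random Slots

> **Algorithm 1:** $\mathrm{SLOT}(\alpha,\beta)$
>
> **Offline Phase.** Compute $z$. Give each offline agent $i$ the slots $(i,1),\dots,(i,c_i)$.
>
> **Online Phase.** In each round, when an agent of type $j$ arrives:
>
> 1. Sample at most one assignment, choosing $S\in\mathcal S_j$ with probability $z_S/r_j$. If none is sampled, reject the agent and end the round.
> 2. For each $i\in I(S)$, *claim* a uniformly random one of the $c_i$ slots of $i$, using fresh randomness.
> 3. Select $S$ if none of these slots was claimed in an earlier round, and reject the agent otherwise. The claims stand in both cases.

Step 1 is valid by (1). Capacities are respected, because every selection that uses $i$ makes the first claim on one of its $c_i$ slots.

**Lemma 2.** *If $T>\Delta$, then for all $S\in\mathcal S$ and $t\in[T]$,*
$$\Pr[\mathrm{SLOT}\text{ selects }S\text{ in round }t]\ \ge\ \frac{z_S}{T}\Big(1-\frac\Delta T\Big)^{t-1}.\tag{4}$$

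*Proof.* Steps 1 and 2 ignore the past, so their outcomes are independent across rounds. In any round, an assignment $S'\in\mathcal S_j$ is sampled with probability $(r_j/T)(z_{S'}/r_j)=z_{S'}/T$. By (2), a given slot of $i$ is therefore claimed in that round with probability
$$\frac1{c_i}\sum_{S'\in\mathcal S_i}\frac{z_{S'}}T\le\frac1T.$$
Round $t$ samples $S$ with probability $z_S/T$. Condition on this event and on the at most $\Delta$ slots that $S$ claims. By the union bound, each of the $t-1$ earlier rounds independently misses all these slots with probability at least $1-\Delta/T$. If they all miss, $S$ is selected. □

*Proof of Theorem 1.* Let $X_S$ be the number of selections of $S$. If $T>\Delta$, summing (4) gives
$$\mathbb E[X_S]\ \ge\ \frac{z_S}T\sum_{t=1}^T\Big(1-\frac\Delta T\Big)^{t-1}=\ z_S\cdot\frac{1-(1-\Delta/T)^T}{\Delta}\ \ge\ \rho z_S.\tag{5}$$
If $T\le\Delta$, the first round alone gives $\mathbb E[X_S]\ge z_S/T\ge\rho z_S$. In both cases, (3) and Lemma 1 yield
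$$\sum_S\mathbf w(S)\,\mathbb E[X_S]\ \ge\ \rho\alpha\cdot\text{LP-W}\ \ge\ \rho\alpha\cdot\text{OPT-W}.$$
The same line with $\mathbf d$ and $\beta$ gives the second ratio. □

## 4 Proof of Theorem 2

Assume $T>\Delta$, and let $p_t=(1-\Delta/T)^{t-1}>0$. We first recall $\mathrm{ATT}(\alpha,\beta)$. An assignment $S$ is *safe* in round $t$ if every $i\in I(S)$ still has capacity at the start of that round. Let $\gamma_{S,t}$ be the probability of this event. When type $j$ arrives in round $t$, ATT samples $S\in\mathcal S_j$ with probability $(z_S/r_j)(p_t/\gamma_{S,t})$ and selects it if it is safe.

We use the familiar device of truncation: replace the factor $p_t/\gamma_{S,t}$ by $\min\{1,p_t/\gamma_{S,t}\}$, read as $1$ if $\gamma_{S,t}=0$. The truncated algorithm is well defined, since (1) holds and $\gamma_{S,t}$ depends only on the rules for earlier rounds. Its sample in round $t$ is independent of the past, so
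$$\Pr[S\text{ is selected in round }t]=\frac{z_S}T\min\{\gamma_{S,t},\,p_t\}\le\frac{z_S\,p_t}T.\tag{6}$$

**Lemma 3.** *In the truncated algorithm, $\gamma_{S,t}\ge p_t$ for all $S$ and $t$.*

*Proof.* For the analysis only, let the successive matches of each agent $i$ fill its slots in order. Mark one of its $c_i$ slots uniformly at random, independently of the run. By (6) and (2), the marked slot of $i$ is filled in round $s$ with probability
$$\frac1{c_i}\sum_{S'\in\mathcal S_i}\Pr[S'\text{ is selected in round }s]\le\frac{p_s}T.$$
If $S$ is unsafe in round $t$, then some $i\in I(S)$ has already filled all its slots, including the marked one. A union bound over $i\in I(S)$ and $s<t$ gives
$$1-\gamma_{S,t}\le\frac\Delta T\sum_{s<t}p_s=1-p_t.\qquad\square$$

*Proof of Theorem 2.* By Lemma 3 the truncation never acts. Hence the truncated algorithm is ATT itself, which is therefore well defined, and (6) becomes
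$$\Pr[\mathrm{ATT}\text{ selects }S\text{ in round }t]=\frac{z_S}T\Big(1-\frac\Delta T\Big)^{t-1}.\tag{7}$$
This is (4) with equality, so (5) and the rest of the proof of Theorem 1 apply unchanged. □

## 5 Conclusion and Future Directions

The guarantee of Xu and Xu rests on one observation: if claims are spread uniformly over slots, then each slot is claimed with probability at most $1/T$ per round, independently across rounds. Their attenuation schedule is the resulting lower bound on the chance that $\Delta$ given slots remain unclaimed.

We do not claim that the constant $\rho$ is optimal. Ma, MacRury, and Zhang [5] exceed it under time-homogeneous Poisson arrivals, and Xu [8] obtains better ratios for large budgets. It would be interesting to find equally short proofs of those improvements.
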